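\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}

\title[Optimal control of a PDE-ODE system: a short proof]{A short proof of the a priori error estimate for the space-time discretization of an optimal control problem governed by a linear PDE-ODE system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the error estimate of Holtmannsp\"otter, R\"osch and Vexler for the dG(0)cG(1) discretization of a linear-quadratic optimal control problem without inequality constraints, in which an elliptic PDE on a convex polygon or polyhedron is coupled to a pointwise ODE. Once the ODE is suitably scaled, the discrete space-time bilinear form is coercive, and the adjoint system is the state system in reversed time. These two facts replace the stability theory and the four duality arguments of the original proof. They also remove three of the eight norms from the error bound. In particular, the control converges in $L^2$ with order $\tau+h^2$ if the desired state of the elliptic variable lies in $H^1(0,T;L^2(\Omega))$. The initial value and the other desired state need only be square integrable.
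\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the space-time finite element approximation of the problem
\begin{equation}\label{eq:J}
\min\ J(\varphi,d,l)=\frac12\norm{\varphi-\varphi_d}^2+\frac12\norm{d-d_d}^2+\frac{\alpha_l}{2}\norm{l}^2,
\end{equation}
where $\norm{\cdot}$ is the norm of $L^2(0,T;L^2(\Omega))$ and the control $l$ determines the states $\varphi,d$ through
\begin{alignat}{2}
-\alpha\Delta\varphi+\beta(\varphi-d)&=l\quad\text{in }(0,T)\times\Omega,&\qquad \varphi|_{\partial\Omega}&=0,\label{eq:pde}\\
\delta\,\partial_td+\beta(d-\varphi)&=0\quad\text{in }(0,T)\times\Omega,&\qquad d(0)&=d_0.\label{eq:ode}
\end{alignat}
The system is a linear simplification of a gradient enhanced damage model \cite{DH08,MS19}. Holtmannsp\"otter, R\"osch and Vexler \cite{HRV20} discretize it on a convex polygon or polyhedron by piecewise constants in time and continuous piecewise linears in space. Their main result \cite[Thm.~4.6]{HRV20} bounds the distance between the optimal control $\ov l$ and its discrete counterpart:
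\begin{equation}\label{eq:HRV}
\begin{aligned}
\norm{\ov l-\ov l_{\tau h}}\le{}&\frac{c}{\alpha_l}\tau\bigl\{\norm{\partial_t\ov\varphi}+\norm{\partial_t\ov d}+\norm{\partial_t\ov z}+\norm{\partial_t\ov p}\bigr\}\\
&+\frac{c}{\alpha_l}h^2\bigl\{\norm{\nabla^2\ov\varphi_\tau}+\norm{\nabla^2\ov d_\tau}+\norm{\nabla^2\ov z_\tau}+\norm{\nabla^2\ov p_\tau}\bigr\}.
\end{aligned}
\end{equation}
Here $(\ov\varphi,\ov d)$ and $(\ov z,\ov p)$ are the state and the adjoint state of $\ov l$, the index $\tau$ marks their semidiscrete versions, and $c$ does not depend on the step size $\tau$ or the mesh size $h$.

The proof in \cite{HRV20} solves each time step by a fixed point argument and derives an $L^\infty(0,T;L^2(\Omega))$ bound. It continues with four stability estimates involving the Laplacian or the discrete Laplacian, and then with four duality arguments, for the temporal and the spatial errors of the state and of the adjoint state.

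Our aim is to prove \eqref{eq:HRV} without these steps. In \cite{HRV20} the ODE is divided by $\delta$ before it is tested. If it is kept in the form \eqref{eq:ode}, then testing with $(\psi,\lambda)$ produces the coupling term
\[
\beta(\varphi-d,\psi-\lambda),
\]
which is nonnegative on the diagonal and symmetric. The first property makes the discrete problem coercive, so the temporal and the spatial error are each bounded by testing one equation with its own solution. The second turns the adjoint system into the state system in reversed time, so it needs no analysis of its own. Apart from elementary functional analysis, the proof uses only $H^2$ regularity on convex domains and the $L^2$ error bound for the Ritz projection. Both are textbook results on the Dirichlet problem, and both are used in \cite{HRV20} as well. No result of \cite{HRV20} is assumed.

The resulting Theorem~\ref{thm:main} gives \eqref{eq:HRV} without the terms $\partial_t\ov\varphi$, $\nabla^2\ov d_\tau$ and $\nabla^2\ov p_\tau$, and with a constant that is also independent of $T$ and $\alpha_l$. As a consequence, the order $\tau+h^2$ holds for $\varphi_d\in H^1(0,T;L^2(\Omega))$ and merely square integrable $d_0$ and $d_d$.

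We now turn to earlier work. The closest is \cite{HRV20}, which follows the parabolic analysis of Meidner and Vexler \cite{MV08}. From there we keep the splitting into a temporal and a spatial error, the projections in time, and the observation that the $L^2$ projection error of $d_\tau$ drops out of the bilinear form. Time reversal appears in \cite{HRV20} as a means of solving the continuous adjoint equation. The passage from the adjoint error to the control error is due to Hinze \cite{Hi05}. Comparison with the Ritz projection in an energy argument goes back to Wheeler \cite{Wh73}, and the positivity of the discontinuous Galerkin time derivative is classical, see \cite[Ch.~12]{Th06}. The quadratic form that gives coercivity is, up to a factor, the gradient and penalty part of the free energy of the damage model. Related energy and inf-sup techniques have been applied to parabolic control problems \cite{Ch07}, to abstract linear-quadratic problems \cite{GKVW19} and to poroelasticity \cite{KLS26}. Nonlinear versions of \eqref{eq:pde}--\eqref{eq:ode} are discretized in \cite{HR20,Ho21}, and in \cite{HR20} the temporal error is again treated by duality. Our tools are thus standard. The contribution is to notice that, with the above scaling, they suffice for \eqref{eq:HRV}.

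Section~\ref{sec:prelim} fixes the setting and the scheme. Section~\ref{sec:state} proves coercivity and the two error estimates for the state equation, and Section~\ref{sec:control} applies them to the control problem. Since the scheme is unchanged, we refer to \cite[Sect.~5]{HRV20} for numerical examples.

\section{Mathematical preliminaries}\label{sec:prelim}

Let $\Omega$ be a bounded convex polygon in $\mathbb R^2$ or polyhedron in $\mathbb R^3$, let $T,\alpha,\beta,\delta,\alpha_l>0$, and put
\[
Y=L^2(0,T;L^2(\Omega)),\qquad V=L^2(0,T;H^1_0(\Omega)),\qquad X=H^1(0,T;L^2(\Omega)).
\]
The data are $d_0\in L^2(\Omega)$ and $u_d=(\varphi_d,d_d)\in Y\times Y$. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $Y$ and its Cartesian powers, and add an index $\Omega$ for those of $L^2(\Omega)$. Spatial operators act pointwise in time, and operators act on pairs componentwise.

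Take any partition $0=t_0<\dots<t_M=T$, with $I_m=(t_{m-1},t_m]$, $\tau_m=|I_m|$ and $\tau=\max_m\tau_m$. Let $V_\tau\subset V$ and $X_\tau\subset Y$ consist of the functions $y$ with a constant value $y_m$ on each $I_m$. On a conforming, shape regular simplicial mesh of $\Omega$ of size $h$, let $X_h$ be the space of continuous piecewise linear functions and $V_h=X_h\cap H^1_0(\Omega)$. Let $V_{\tau h}\subset V_\tau$ and $X_{\tau h}\subset X_\tau$ consist of the functions with values in $V_h$ and $X_h$, and set
\[
W_\tau=V_\tau\times X_\tau,\qquad W_{\tau h}=V_{\tau h}\times X_{\tau h}\subset W_\tau.
\]
The letter $C$ denotes constants that depend only on $\alpha$, $\beta$, $\Omega$ and the shape regularity.

We write $u=(\varphi,d)$ for states and always $v=(\psi,\lambda)$ for test functions. Define the symmetric form
\[
a(u,v)=\alpha(\nabla\varphi,\nabla\psi)+\beta(\varphi-d,\psi-\lambda)
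\]
on $V\times Y$ and, on $W_\tau$, the form
\begin{equation}\label{eq:A}
A(u,v)=a(u,v)+\delta D(d,\lambda),\qquad
D(d,\lambda)=\sum_{m=1}^M(d_m,\lambda_m)_\Omega-\sum_{m=2}^{M}(d_{m-1},\lambda_m)_\Omega.
\end{equation}
Given right-hand sides $F,F_\tau,F_{\tau h}\in Y\times Y$, we seek $u\in V\times X$ with $d(0)=d_0$, $u_\tau=(\varphi_\tau,d_\tau)\in W_\tau$ and $u_{\tau h}=(\varphi_{\tau h},d_{\tau h})\in W_{\tau h}$ such that
\begin{align}
a(u,v)+\delta(\partial_td,\lambda)&=(F,v)&&\forall v\in V\times Y,\label{eq:cont}\\
A(u_\tau,v)&=(F_\tau,v)+\delta(d_0,\lambda_1)_\Omega&&\forall v\in W_\tau,\label{eq:semi}\\
A(u_{\tau h},v)&=(F_{\tau h},v)+\delta(d_0,\lambda_1)_\Omega&&\forall v\in W_{\tau h}.\label{eq:full}
\end{align}
The continuous, semidiscrete and discrete \emph{states of a control} $l\in Y$ are the solutions for $F=F_\tau=F_{\tau h}=(l,0)$. They are exactly the states of \cite{HRV20}, because the form $\boldsymbol B$ used there satisfies $A(u,(\psi,\lambda))=\boldsymbol B(u,(\psi,\delta\lambda))$.

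Let $P_\tau\colon Y\to X_\tau$ be the orthogonal projection, which takes the mean over each $I_m$. It maps $V$ to $V_\tau$ and commutes with $\nabla$. For $y\in X$ define $\pi_\tau y\in X_\tau$ by $(\pi_\tau y)_m=y(t_m)$. Since $\norm{y(t)-y(t_m)}_\Omega^2\le\tau\int_{I_m}\norm{\partial_ty}_\Omega^2\,ds$ for $t\in I_m$, we have
\begin{equation}\label{eq:timeapprox}
\norm{y-P_\tau y}\le\norm{y-\pi_\tau y}\le\tau\norm{\partial_ty}\qquad\forall y\in X.
\end{equation}

Let $P_h\colon L^2(\Omega)\to X_h$ be the $L^2$ projection. Let $R_h\colon H^1_0(\Omega)\to V_h$ be the Ritz projection, that is, the orthogonal projection for $(\nabla\cdot,\nabla\cdot)_\Omega$. Finally, let $G=(-\alpha\Delta+\beta)^{-1}$ with homogeneous Dirichlet conditions, a bounded self-adjoint operator on $L^2(\Omega)$. The two results that we quote are \cite[Thm.~3.2.1.2]{Gr85} and \cite[Sect.~3.2]{Ci78}: since $\Omega$ is convex,
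\begin{align}
\norm{Gy}_{H^2(\Omega)}&\le C\norm{y}_\Omega&&\forall y\in L^2(\Omega),\label{eq:H2}\\
\norm{y-R_hy}_\Omega&\le Ch^2\norm{\nabla^2y}_\Omega&&\forall y\in H^2(\Omega)\cap H^1_0(\Omega).\label{eq:Ritz}
\end{align}

\section{Numerical analysis of the state equation}\label{sec:state}

In this section $F$, $F_\tau$ and $F_{\tau h}$ are arbitrary and may differ from one another. This will allow us to apply the results to the adjoint equation.

\subsection{The continuous problem}

\begin{proposition}\label{prop:cont}
Problem \eqref{eq:cont} has exactly one solution $u\in V\times X$ with $d(0)=d_0$. It depends linearly and continuously on $(F,d_0)$.
\end{proposition}

\begin{proof}
With $F=(f,g)$, the problem is equivalent to
\[
\varphi=G(\beta d+f),\qquad \delta\,\partial_td=\beta(\beta G-1)d+\beta Gf+g,\qquad d(0)=d_0.
\]
The equation for $d$ is a linear ODE in $L^2(\Omega)$ with a bounded operator and a source in $Y$. The variation of constants formula gives the claim.
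\end{proof}

\subsection{Semidiscretization in time}

All our estimates rest on the following inequality.

\begin{lemma}\label{lem:coercive}
Every $v=(\psi,\lambda)\in W_\tau$ satisfies
\[
\norm{\nabla\psi}^2+\norm{v}^2+\delta\norm{\lambda_1}_\Omega^2\le C\,A(v,v).
\]
\end{lemma}

\begin{proof}
Expanding the squares shows that
\[
2D(\lambda,\lambda)=\norm{\lambda_1}_\Omega^2+\norm{\lambda_M}_\Omega^2+\sum_{m=2}^M\norm{\lambda_m-\lambda_{m-1}}_\Omega^2.
\]
Hence $A(v,v)\ge\alpha\norm{\nabla\psi}^2+\beta\norm{\psi-\lambda}^2+\frac\delta2\norm{\lambda_1}_\Omega^2$. Now use Poincar\'e's inequality $\norm{\psi}\le C\norm{\nabla\psi}$ and $\norm{\lambda}\le\norm{\psi}+\norm{\psi-\lambda}$.
\end{proof}

\begin{corollary}\label{cor:wellposed}
Problems \eqref{eq:semi} and \eqref{eq:full} are uniquely solvable, and their solutions depend linearly and continuously on the data. Moreover, $\varphi_\tau$ takes values in $H^2(\Omega)$, and
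\begin{equation}\label{eq:stab}
\norm{u_\tau}+\norm{\nabla^2\varphi_\tau}\le C\bigl\{\norm{F_\tau}+\sqrt\delta\,\norm{d_0}_\Omega\bigr\}.
\end{equation}
\end{corollary}

\begin{proof}
For a fixed partition, $A$ is bounded and coercive on $W_\tau\cong(H^1_0(\Omega)\times L^2(\Omega))^M$. So the Lax--Milgram lemma applies on $W_\tau$ and on $W_{\tau h}$. The choice $v=u_\tau$ in \eqref{eq:semi} gives the bound for $\norm{u_\tau}$. The choice $\lambda=0$ gives $\varphi_\tau=G(\beta d_\tau+P_\tau f_\tau)$, where $f_\tau$ is the first component of $F_\tau$, and \eqref{eq:H2} yields the rest.
\end{proof}

\begin{theorem}\label{thm:time}
The solutions of \eqref{eq:cont} and \eqref{eq:semi} satisfy
\[
\norm{P_\tau(u-u_\tau)}\le C\bigl\{\tau\norm{\partial_td}+\norm{P_\tau(F-F_\tau)}\bigr\}.
\]
\end{theorem}

\begin{proof}
Put $\hat u=(P_\tau\varphi,\pi_\tau d)$, $\xi=\hat u-u_\tau\in W_\tau$ and $\eta=d-\pi_\tau d$. A test function $v\in W_\tau$ is constant on each $I_m$, so
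\[
a(\hat u,v)=a(u,v)+\beta(\eta,\psi-\lambda),\qquad D(\pi_\tau d,\lambda)=(\partial_td,\lambda)+(d_0,\lambda_1)_\Omega.
\]
Subtracting \eqref{eq:semi} from \eqref{eq:cont} therefore gives
\[
A(\xi,v)=(P_\tau(F-F_\tau),v)+\beta(\eta,\psi-\lambda)\qquad\forall v\in W_\tau.
\]
With $v=\xi$, Lemma~\ref{lem:coercive} yields $\norm{\xi}\le C\{\norm{P_\tau(F-F_\tau)}+\norm{\eta}\}$. Since $P_\tau(u-u_\tau)=\xi+(0,P_\tau\eta)$, the claim follows from \eqref{eq:timeapprox}.
\end{proof}

\subsection{Discretization in space}

The argument in space is the same, with the roles of the two components exchanged.

\begin{theorem}\label{thm:space}
The solutions of \eqref{eq:semi} and \eqref{eq:full} satisfy
\[
\norm{\varphi_\tau-\varphi_{\tau h}}+\norm{P_h(u_\tau-u_{\tau h})}\le C\bigl\{h^2\norm{\nabla^2\varphi_\tau}+\norm{P_h(F_\tau-F_{\tau h})}\bigr\}.
\]
\end{theorem}

\begin{proof}
Put $\hat u=(R_h\varphi_\tau,P_hd_\tau)$, $\xi=\hat u-u_{\tau h}\in W_{\tau h}$ and $\eta=\varphi_\tau-R_h\varphi_\tau$. Let $v\in W_{\tau h}$. Then $(\nabla\eta,\nabla\psi)=0$. Moreover, the values of $d_\tau-P_hd_\tau$ are orthogonal to $X_h$, which contains all $\psi_m$ and $\lambda_m$. Hence $A(u_\tau-\hat u,v)=\beta(\eta,\psi-\lambda)$, and subtracting \eqref{eq:full} from \eqref{eq:semi} gives
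\[
A(\xi,v)=(P_h(F_\tau-F_{\tau h}),v)-\beta(\eta,\psi-\lambda)\qquad\forall v\in W_{\tau h}.
\]
With $v=\xi$, Lemma~\ref{lem:coercive} yields $\norm{\xi}\le C\{\norm{P_h(F_\tau-F_{\tau h})}+\norm{\eta}\}$. Since $\norm{\varphi_\tau-\varphi_{\tau h}}\le\norm{\xi}+\norm{\eta}$ and $P_h(u_\tau-u_{\tau h})=\xi+(P_h\eta,0)$, the claim follows from \eqref{eq:Ritz}.
\end{proof}

\begin{remark}\label{rem:state}
The state estimate \cite[Thm.~3.19]{HRV20} is not needed below, but it follows at once. For the states of a control $l$, the choice $\psi=0$ in \eqref{eq:semi} gives
\[
(\delta+\beta\tau_m)d_{\tau,m}=\delta d_{\tau,m-1}+\beta\tau_m\varphi_{\tau,m},\qquad d_{\tau,0}:=d_0.
\]
Thus $d_\tau$ takes values in $H^2(\Omega)$ if and only if $d_0\in H^2(\Omega)$. Assume this, and assume $\varphi\in X$. The only parts of $u-u_{\tau h}$ not covered by the two theorems are $u-P_\tau u$ and $d_\tau-P_hd_\tau$. By \eqref{eq:timeapprox} and the usual bound $\norm{y-P_hy}_\Omega\le Ch^2\norm{\nabla^2y}_\Omega$, we obtain
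\[
\norm{u-u_{\tau h}}\le C\tau\bigl\{\norm{\partial_t\varphi}+\norm{\partial_td}\bigr\}+Ch^2\bigl\{\norm{\nabla^2\varphi_\tau}+\norm{\nabla^2d_\tau}\bigr\}.
\]
\end{remark}

\section{Error estimates for the optimal control problem}\label{sec:control}

\subsection{The control problem on the three levels of discretization}

From now on $u$, $u_\tau$, $u_{\tau h}$ are the states of a control $l\in Y$. Inserting them into \eqref{eq:J} defines the reduced functionals $j$, $j_\tau$, $j_{\tau h}$ on $Y$. The \emph{adjoint states of} $l$ are the functions $w=(z,q)\in V\times X$ with $q(T)=0$, $w_\tau=(z_\tau,q_\tau)\in W_\tau$ and $w_{\tau h}=(z_{\tau h},q_{\tau h})\in W_{\tau h}$ that solve
\begin{equation}\label{eq:adj}
\begin{aligned}
a(v,w)-\delta(\lambda,\partial_tq)&=(u-u_d,v)&\qquad&\forall v\in V\times Y,\\
A(v,w_\tau)&=(u_\tau-u_d,v)&&\forall v\in W_\tau,\\
A(v,w_{\tau h})&=(u_{\tau h}-u_d,v)&&\forall v\in W_{\tau h}.
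\end{aligned}
\end{equation}
On each level, the adjoint state of \cite{HRV20}, which appears in \eqref{eq:HRV}, is $(z,p)$ with $p=\delta q$.

The reflection $t\mapsto T-t$ changes the sign of $\partial_t$. It also reverses the order of the intervals $I_m$, which by \eqref{eq:A} interchanges the two arguments of $D$. Since $a$ is symmetric, it turns \eqref{eq:adj} into \eqref{eq:cont}--\eqref{eq:full} on the reflected partition, with initial value zero. The reflection preserves $\tau$ and all norms, and it carries $P_\tau$ to the projection for the reflected partition. Consequently, \emph{Proposition~\ref{prop:cont}, Corollary~\ref{cor:wellposed} and Theorems~\ref{thm:time} and~\ref{thm:space} hold for $w,w_\tau,w_{\tau h}$}, with $0$ in place of $d_0$ and with
\begin{equation}\label{eq:adjdata}
F=u-u_d,\qquad F_\tau=u_\tau-u_d,\qquad F_{\tau h}=u_{\tau h}-u_d.
\end{equation}
In particular, the adjoint states exist and are unique. We write $z(l)$, $z_\tau(l)$, $z_{\tau h}(l)$ when the control has to be shown.

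\begin{lemma}\label{lem:opt}
The functional $j$ has a unique minimizer $\ov l\in Y$, and
\begin{equation}\label{eq:opt}
\alpha_l\ov l+z(\ov l)=0,\qquad \alpha_l\norm{l-\ov l}\le\norm{\alpha_ll+z(l)}\quad\forall l\in Y.
\end{equation}
The same holds for $j_\tau$ with $\ov l_\tau,z_\tau$, and for $j_{\tau h}$ with $\ov l_{\tau h},z_{\tau h}$.
\end{lemma}

\begin{proof}
On any of the three levels, let $S\colon Y\to Y\times Y$ be the bounded linear operator that maps a control to its state for $d_0=0$. Let $k\in Y$ and $v=Sk$. On the continuous level, $\lambda(0)=q(T)=0$ gives
\[
(k,z)=a(v,w)+\delta(\partial_t\lambda,q)=a(v,w)-\delta(\lambda,\partial_tq)=(u-u_d,Sk).
\]
On the semidiscrete level, $(k,z_\tau)=A(v,w_\tau)=(u_\tau-u_d,Sk)$, and likewise on the discrete level. In each case the gradient of the convex quadratic functional is therefore $\alpha_ll$ plus the first adjoint component. This gradient is affine in $l$, and its linear part $\alpha_l+S^*S$ has an inverse of norm at most $1/\alpha_l$. All assertions follow.
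\end{proof}

In particular, $\ov l_{\tau h}=-z_{\tau h}(\ov l_{\tau h})/\alpha_l$ belongs to $V_{\tau h}$. As in \cite{Hi05,HRV20}, it is therefore also the unique solution of the fully discretized problem, in which $j_{\tau h}$ is minimized over $V_{\tau h}$.

A bar on a state or adjoint state of any level will mean that it belongs to the control $\ov l$. The next proposition recovers \cite[Thm.~4.3]{HRV20}, without the assumption $d_d\in X$ made there. It serves only to show that $\norm{\partial_t\ov z}$ is finite.

\begin{proposition}\label{prop:reg}
If $\varphi_d\in X$, then $\ov z,\ov l,\ov\varphi\in X$.
\end{proposition}

\begin{proof}
By \eqref{eq:opt}, the two elliptic equations read $\ov\varphi=G(\beta\ov d-\ov z/\alpha_l)$ and $\ov z=G(\beta\ov q+\ov\varphi-\varphi_d)$. Hence
\[
(1+\alpha_l^{-1}G^2)\,\ov z=G(\beta\ov q+\beta G\ov d-\varphi_d)\in X.
\]
The operator on the left does not depend on $t$, and it is boundedly invertible on $L^2(\Omega)$ because $G^2\ge0$. So $\ov z\in X$, and then $\ov l,\ov\varphi\in X$.
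\end{proof}

\subsection{A priori error estimates for the optimal control}

\begin{lemma}\label{lem:adj}
The states and adjoint states of any control $l\in Y$ satisfy
\begin{align*}
\norm{z-z_\tau}&\le\norm{z-P_\tau z}+C\tau\bigl\{\norm{\partial_td}+\norm{\partial_tq}\bigr\},\\
\norm{z_\tau-z_{\tau h}}&\le Ch^2\bigl\{\norm{\nabla^2\varphi_\tau}+\norm{\nabla^2z_\tau}\bigr\}.
\end{align*}
\end{lemma}

\begin{proof}
Theorems~\ref{thm:time} and~\ref{thm:space}, applied to the adjoint states with the right-hand sides \eqref{eq:adjdata}, give
\begin{align*}
\norm{P_\tau z-z_\tau}&\le C\bigl\{\tau\norm{\partial_tq}+\norm{P_\tau(u-u_\tau)}\bigr\},\\
\norm{z_\tau-z_{\tau h}}&\le C\bigl\{h^2\norm{\nabla^2z_\tau}+\norm{P_h(u_\tau-u_{\tau h})}\bigr\}.
\end{align*}
The same theorems, applied to the states with $F=F_\tau=F_{\tau h}=(l,0)$, bound the last terms by $C\tau\norm{\partial_td}$ and $Ch^2\norm{\nabla^2\varphi_\tau}$, respectively.
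\end{proof}

This leads to the main result.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, with $d_0\in L^2(\Omega)$ and $\varphi_d,d_d\in Y$, the continuous and the fully discrete optimal control satisfy
\begin{equation}\label{eq:main}
\begin{aligned}
\norm{\ov l-\ov l_{\tau h}}\le\norm{\ov l-P_\tau\ov l}&+\frac{C}{\alpha_l}\tau\bigl\{\norm{\partial_t\ov d}+\delta^{-1}\norm{\partial_t\ov p}\bigr\}\\
&+\frac{C}{\alpha_l}h^2\bigl\{\norm{\nabla^2\ov\varphi_\tau}+\norm{\nabla^2\ov z_\tau}\bigr\}.
\end{aligned}
\end{equation}
If $\ov z\in X$, then $\norm{\ov l-P_\tau\ov l}\le\alpha_l^{-1}\tau\norm{\partial_t\ov z}$. In particular, \eqref{eq:HRV} holds for all $\tau$ and $h$ whenever the norms in it are finite, with $c$ depending only on $\alpha$, $\beta$, $\delta$, $\Omega$ and the shape regularity.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:opt}, used first for $j_{\tau h}$ and then for $j$,
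\[
\alpha_l\norm{\ov l-\ov l_{\tau h}}\le\norm{\alpha_l\ov l+\ov z_{\tau h}}=\norm{\ov z-\ov z_{\tau h}}\le\norm{\ov z-\ov z_\tau}+\norm{\ov z_\tau-\ov z_{\tau h}}.
\]
Lemma~\ref{lem:adj} now gives \eqref{eq:main}, since $\ov z=-\alpha_l\ov l$ and $\ov q=\ov p/\delta$. The bound for $\norm{\ov l-P_\tau\ov l}$ is \eqref{eq:timeapprox}.
\end{proof}

\begin{corollary}\label{cor:rate}
If in addition $\varphi_d\in X$, then $\norm{\ov l-\ov l_{\tau h}}\le K(\tau+h^2)$, where $K$ depends only on the problem data and the shape regularity.
\end{corollary}

\begin{proof}
We have $\ov d,\ov p\in X$, and $\ov z\in X$ by Proposition~\ref{prop:reg}. Applying \eqref{eq:stab} to the state and then to the adjoint state gives
\[
\norm{\nabla^2\ov\varphi_\tau}+\norm{\nabla^2\ov z_\tau}\le C\bigl\{\norm{\ov l}+\norm{u_d}+\sqrt\delta\,\norm{d_0}_\Omega\bigr\}
\]
for every partition. The claim follows from Theorem~\ref{thm:main}.
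\end{proof}

The corollary includes initial values $d_0\notin H^2(\Omega)$. For these the right-hand side of \eqref{eq:HRV} is infinite, by Remark~\ref{rem:state}.

\begin{remark}
In \cite[Sect.~4.1]{HRV20} the symbols $\ov\varphi_\tau,\ov z_\tau$ also denote the semidiscrete state and adjoint state of $\ov l_\tau$ rather than of $\ov l$. Theorem~\ref{thm:main} holds with this meaning as well. Indeed, Lemma~\ref{lem:opt} gives
\[
\alpha_l\norm{\ov l-\ov l_\tau}\le\norm{z(\ov l)-z_\tau(\ov l)},\qquad
\alpha_l\norm{\ov l_\tau-\ov l_{\tau h}}\le\norm{z_\tau(\ov l_\tau)-z_{\tau h}(\ov l_\tau)},
\]
and one applies the first estimate of Lemma~\ref{lem:adj} to $\ov l$ and the second to $\ov l_\tau$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ch07}
K.~Chrysafinos.
\newblock Discontinuous Galerkin approximations for distributed optimal control problems constrained by parabolic PDE's.
\newblock {\em Int. J. Numer. Anal. Model.}, 4(3--4):690--712, 2007.

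\bibitem{Ci78}
P.~G. Ciarlet.
\newblock {\em The Finite Element Method for Elliptic Problems}.
\newblock North-Holland, 1978.

\bibitem{DH08}
B.~J. Dimitrijevic and K.~Hackl.
\newblock A method for gradient enhancement of continuum damage models.
\newblock {\em Technische Mechanik}, 28(1):43--52, 2008.

\bibitem{GKVW19}
F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner.
\newblock Quasi-best approximation in optimization with PDE constraints.
\newblock arXiv:1904.07049, 2019.

\bibitem{Gr85}
P.~Grisvard.
\newblock {\em Elliptic Problems in Nonsmooth Domains}.
\newblock Pitman, 1985.

\bibitem{Hi05}
M.~Hinze.
\newblock A variational discretization concept in control constrained optimization: the linear-quadratic case.
\newblock {\em Comput. Optim. Appl.}, 30(1):45--61, 2005.

\bibitem{Ho21}
M.~Holtmannsp\"otter.
\newblock A priori error estimates for the space-time finite element approximation of a quasilinear gradient enhanced damage model.
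\newblock {\em ESAIM Math. Model. Numer. Anal.}, 55(4):1347--1374, 2021.

\bibitem{HR20}
M.~Holtmannsp\"otter and A.~R\"osch.
\newblock A priori error estimates for the space-time finite element approximation of a non-smooth optimal control problem governed by a coupled semilinear PDE-ODE system.
\newblock arXiv:2004.05837, 2020.

\bibitem{HRV20}
M.~Holtmannsp\"otter, A.~R\"osch, and B.~Vexler.
\newblock A priori error estimates for the space-time finite element discretization of an optimal control problem governed by a coupled linear PDE-ODE system.
\newblock arXiv:2004.04448, 2020.

\bibitem{KLS26}
A.~Khan, J.~J. Lee, and H.~Singh.
\newblock Distributed optimal control problems governed by poroelasticity equations.
\newblock arXiv:2605.30839, 2026.

\bibitem{MV08}
D.~Meidner and B.~Vexler.
\newblock A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part I: problems without control constraints.
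\newblock {\em SIAM J. Control Optim.}, 47(3):1150--1177, 2008.

\bibitem{MS19}
C.~Meyer and L.~Susu.
\newblock Analysis of a viscous two-field gradient damage model I: existence and uniqueness.
\newblock {\em Z. Anal. Anwend.}, 38, 2019.

\bibitem{Th06}
V.~Thom\'ee.
\newblock {\em Galerkin Finite Element Methods for Parabolic Problems}.
\newblock Springer, second edition, 2006.

\bibitem{Wh73}
M.~F. Wheeler.
\newblock A priori $L_2$ error estimates for Galerkin approximations to parabolic partial differential equations.
\newblock {\em SIAM J. Numer. Anal.}, 10(4):723--759, 1973.

\end{thebibliography}

\end{document}
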